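\documentclass[reqno]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{{\mathrm d}}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sinc}{sinc}

\title[Diagonal sections of Gaussian cubes]{Diagonal sections of Gaussian cubes by dominated convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Fix $b>0$, and give the cube $[-1,1]^n$ the probability density proportional to $e^{-b\|x\|^2}$. Fodor and Gonz\'alez Merino found the limit, as $n\to\infty$, of the induced measure of the central section orthogonal to a main diagonal. We give a short, self-contained proof of their theorem. One integration by parts identifies the limiting constant and also shows that, for all $n\geq 2$, the Fourier integrand of the section is bounded by the single function $(1+2b)/(1+r^2/8)$. The theorem then follows by dominated convergence, without splitting any integral and without distinguishing cases.
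\end{abstract}

\maketitle

\section{Introduction and results}

For $b\geq 0$, denote by $\gamma_n[b]$ the probability measure on $B^n_\infty=[-1,1]^n$ whose density is proportional to $e^{-b\|x\|^2}$, where $\|\cdot\|$ is the Euclidean norm. The unit vector $a=\frac1{\sqrt n}(1,\dots,1)$ points along a main diagonal of the cube. As in \cite{KK13,FG25}, the section $B^n_\infty\cap a^\perp$ is measured by means of thin slabs:
\begin{equation}\label{eq:slab}
A(a,\gamma_n[b])=\lim_{t\to0^+}\frac1{2t}\,\gamma_n[b]\bigl(\{x\in B^n_\infty\colon |\langle x,a\rangle|\leq t\}\bigr).
\end{equation}
K\"onig and Koldobsky \cite[Proposition~2.1]{KK13} expressed this quantity, up to normalization, by the integral
\begin{equation}\label{eq:integral}
I_n(b)=\frac2\pi\int_0^\infty\left(\frac{\int_0^1\cos\bigl(\frac{rs}{\sqrt n}\bigr)e^{-bs^2}\,\dx s}{\int_0^1e^{-bs^2}\,\dx s}\right)^n\dx r,\qquad n\geq 2.
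\end{equation}

The number $I_n(0)$ is the volume of the central diagonal section of the cube of edge length $1$; see Ball \cite{B86}. Its limit is $\sqrt{6/\pi}$ by Hensley \cite{H79}, and Bartha, Fodor and Gonz\'alez Merino \cite{BFG21} showed that it increases for $n\geq3$. For $b>0$, upper bounds for central sections are due to Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN05}. Zvavitch \cite{Z08} noticed that the diagonal section can exceed the one orthogonal to $(1,1,0,\dots,0)$ when $b$ is large, and this comparison was made quantitative in \cite{KK13}. Further results on sections of the cube are surveyed by Nayar and Tkocz \cite{NT23}.

The purpose of this note is to give a simple proof of the following theorem of Fodor and Gonz\'alez Merino \cite[Theorem~1.1]{FG25}. We write $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}\,\dx t$.

\begin{theorem}\label{thm:main}
For every $b>0$,
\begin{equation}\label{eq:limit}
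\lim_{n\to\infty}I_n(b)=2\sqrt{\frac b\pi}\left(1-\frac{2\sqrt b\,e^{-b}}{\sqrt\pi\,\erf(\sqrt b)}\right)^{-\frac12}.
\end{equation}
Moreover, $A(a,\gamma_n[b])=\frac12I_n(b)$ for all $n\geq2$, so $A(a,\gamma_n[b])$ converges to one half of this value.
\end{theorem}

Two normalizations occur in \cite{FG25}. Theorem~1.1 there identifies $A(a,\gamma_n[b])$ with $I_n(b)$ and is exactly \eqref{eq:limit}. The abstract there gives half of that value, which is the correct limit for the definition \eqref{eq:slab}. The statement above covers both.

The proof in \cite{FG25} establishes uniform convergence of the integrand on compact intervals. It then cuts the tail in two and bounds the pieces by numerical estimates, separately for $b<1$ and $b\geq1$. Theorem~\ref{thm:main} can also be deduced from Gnedenko's local limit theorem for densities, as Tang and Tkocz \cite{TT26} remark in the case $b=0$; see Bobkov and G\"otze \cite{BG24} for quantitative versions. This moves the work into the proof of the local limit theorem. The standard proof \cite[Section~XV.5]{Fe71} again treats three ranges of the Fourier variable by three different arguments.

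We replace all of these estimates by one inequality, valid on the whole line. Its source is Khinchin's classical observation that a symmetric unimodal distribution is a mixture of uniform distributions \cite{Kh38}, \cite[Section~V.9]{Fe71}. In our case the mixture is explicit, and Jensen's inequality reduces the problem to an elementary bound for $(\sin x)/x$. Bounds of that kind are folklore, as is the use of Bernoulli's inequality to dominate $n$-th powers. Our contribution is only to combine these tools.

Section~\ref{sec:pointwise} records the pointwise limit of the integrand of \eqref{eq:integral}, and Section~\ref{sec:majorant} supplies the majorant. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:mainproof}.

\section{The pointwise limit}\label{sec:pointwise}

Fix $b\geq 0$. Let $N_b=\int_0^1e^{-bs^2}\,\dx s$, let $\mu_b$ be the probability measure on $(0,1]$ with density $e^{-bs^2}/N_b$, and put
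\[
G_b(t)=\int\cos(ts)\,\dx\mu_b(s),\qquad v_b=\int s^2\,\dx\mu_b(s)>0.
\]
The integrand of \eqref{eq:integral} is $G_b(r/\sqrt n)^n$.

\begin{theorem}\label{thm:pointwise}
For every $r\in\R$, we have $G_b(r/\sqrt n)^n\to e^{-v_br^2/2}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Integrating $\cos(ts)=1-t^2s^2/2+O(t^4)$ against $\mu_b$ gives, for fixed $r$,
\[
G_b(r/\sqrt n)^n=\left(1-\frac{v_br^2}{2n}+O(n^{-2})\right)^n\longrightarrow e^{-v_br^2/2}.\qedhere
\]
\end{proof}

\section{The majorant}\label{sec:majorant}

\begin{theorem}\label{thm:majorant}
For all $b\geq0$, $n\geq2$ and $r\in\R$,
\[
\bigl|G_b(r/\sqrt n)\bigr|^n\leq\frac{1+2b}{1+r^2/8}.
\]
\end{theorem}

Write $\sinc x=(\sin x)/x$, with $\sinc0=1$. Let $\delta_1$ be the unit mass at $1$, and define a positive measure $\nu_b$ on $(0,1]$ by
\[
\dx\nu_b(s)=\beta_b\,\dx\delta_1(s)+2bs^2\,\dx\mu_b(s),\qquad\text{where}\quad\beta_b=\frac{e^{-b}}{N_b}.
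\]

\begin{lemma}\label{lem:mixture}
For every $t\in\R$,
\[
G_b(t)=\int\sinc(ts)\,\dx\nu_b(s).
\]
In particular, $\nu_b$ is a probability measure, that is,
\begin{equation}\label{eq:variance}
\beta_b+2bv_b=1.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $s\sinc(ts)$ with respect to $s$ is $\cos(ts)$, so integration by parts gives
\[
\int_0^1\cos(ts)e^{-bs^2}\,\dx s=e^{-b}\sinc t+2b\int_0^1s^2\sinc(ts)e^{-bs^2}\,\dx s.
\]
Divide by $N_b$. For the last assertion, take $t=0$.
\end{proof}

\begin{lemma}\label{lem:sinc}
For all $n\geq2$ and $x\in\R$, we have $|\sinc(x/\sqrt n)|^n\leq(1+x^2/8)^{-1}$.
\end{lemma}

\begin{proof}
Since $\sinc2y=\cos y\,\sinc y$,
\[
(1+y^2)\sinc^22y=\cos^2y\,\sinc^2y+\cos^2y\,\sin^2y\leq\cos^2y+\sin^2y=1.
\]
Take $2y=x/\sqrt n$ and use Bernoulli's inequality with the exponent $n/2\geq1$:
\[
|\sinc(x/\sqrt n)|^n\leq\left(1+\frac{x^2}{4n}\right)^{-n/2}\leq\left(1+\frac{x^2}8\right)^{-1}.\qedhere
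\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majorant}]
By Lemma~\ref{lem:mixture}, Jensen's inequality and Lemma~\ref{lem:sinc},
\[
\bigl|G_b(r/\sqrt n)\bigr|^n\leq\int\bigl|\sinc(rs/\sqrt n)\bigr|^n\,\dx\nu_b(s)\leq\int\frac{\dx\nu_b(s)}{1+r^2s^2/8}.
\]
As $s\leq1$, the denominator is at least $s^2(1+r^2/8)$. Finally, $\int s^{-2}\,\dx\nu_b(s)=\beta_b+2b$, and $\beta_b\leq1$ by \eqref{eq:variance}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

By Theorems~\ref{thm:pointwise} and~\ref{thm:majorant} and dominated convergence,
\begin{equation}\label{eq:general}
\lim_{n\to\infty}I_n(b)=\frac2\pi\int_0^\infty e^{-v_br^2/2}\,\dx r=\sqrt{\frac2{\pi v_b}}.
\end{equation}
For $b>0$ we have $N_b=\sqrt\pi\,\erf(\sqrt b)/(2\sqrt b)$, so \eqref{eq:variance} reads
\[
v_b=\frac{1-\beta_b}{2b}=\frac1{2b}\left(1-\frac{2\sqrt b\,e^{-b}}{\sqrt\pi\,\erf(\sqrt b)}\right).
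\]
Substituting this into \eqref{eq:general} proves \eqref{eq:limit}. (For $b=0$ we have $v_0=1/3$, and \eqref{eq:general} is Hensley's limit $\sqrt{6/\pi}$.)

It remains to check the normalization. By the Fourier inversion theorem \cite[Section~XV.3]{Fe71}, a distribution with an integrable characteristic function $\varphi$ has a continuous density whose value at $0$ is $\frac1{2\pi}\int_\R\varphi$. Under $\gamma_n[b]$ the coordinates of $x$ are independent, and each has characteristic function $G_b$. Hence $\langle x,a\rangle$ has characteristic function $G_b(r/\sqrt n)^n$, which is even and, for $n\geq2$, integrable by Theorem~\ref{thm:majorant}. The limit \eqref{eq:slab} is the value at $0$ of its continuous density, so
\[
A(a,\gamma_n[b])=\frac1{2\pi}\int_\R G_b(r/\sqrt n)^n\,\dx r=\frac12I_n(b).
\]
This completes the proof. \qed

\end{document}
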